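# A Phase Transition in the Fixed-Point Input Precision of Polynomial Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A margin classifier with a non-linear input map expands $D$ inputs into $N$ features, quantizes them, and takes a dot product. Suppose that its weights lie in a box and that its margin is a fraction $\rho$ of the full-scale output. The geometric bound of Sakr, Kim, and Shanbhag then prescribes about $\log_2(1/\rho)$ bits per feature. We study how far this can be reduced when each uniform quantizer has its own offset, fixed before the classifier is known, and the weights may be adapted afterwards. For polynomial maps of fixed degree $d\ge2$ and large $D$, the answer jumps at $\rho\asymp\sqrt{D/N}$. A constant factor above this value, one-bit features and one-bit weights preserve every decision outside the margin. From a constant factor below it down to $\rho=1/N$, the geometric bound is necessary up to $O(1)$ bits, even with real weights. In that range, quantizing $R$ extra copies of features saves about $\frac12\log_2(R/D)$ bits on every feature, for $R$ between $D$ and a small multiple of $N$. We prove that this saving is optimal up to a lower-order term. The constructions extend to all Lipschitz feature maps.

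**Index Terms**—Fixed-point, precision, margin classifiers, dithering, lower bounds.

## I. Introduction

The word length of a fixed-point classifier governs both its storage and its arithmetic cost. Binarized models [2] suggest that retraining can compensate for very coarse quantization. It is natural to ask when this compensation can be guaranteed and when it is impossible.

Sakr, Kim, and Shanbhag [1] give precisions under which a margin classifier retains all its decisions outside the margin. Their geometric lower bound (GLB) is a sufficient condition, obtained by letting all quantization errors align with the weights. In their comparison of linear, quadratic form, and non-linear input mapping (NLIM) classifiers, NLIM needs the highest input precision. They suggest dithering as a possible way to reduce precision further. Learning under general quantizers has also been analyzed in [3].

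Dither is well understood in neighboring settings. It yields guarantees that are uniform over low-complexity signal sets in compressed sensing [4], [5], and it allows kernels to be approximated from low-precision random features [6], [7]. Concentration arguments of this kind control the quantization error along a weight vector chosen independently of the dither, or drawn from a small set. However, a reusable front end must serve a full $N$-dimensional box of weight vectors. Some of these do align with its errors, and we show that dither alone then saves only $O(1)$ bits.

### A. Contributions

We combine fixed dither with weight adaptation, for NLIM classifiers with box-constrained weights and uniform quantizers of a common step. We obtain three results:

1. For Lipschitz maps, a single bank of comparators serves every classifier whose relative margin exceeds a multiple of $\sqrt{D/N}$. The weights can be binary as well.
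2. At any margin, spare quantizers can cancel much of the error of the others, with the pretrained weights left unchanged.
3. For polynomial maps of fixed degree, the margin in the first result is optimal up to a constant. The precision in the second is optimal up to a lower-order term, in the range of Corollary 3.1. Below our lower bound, some dataset with the required margin is not even linearly separable after quantization.

To our knowledge, neither the jump in precision nor the trade-off with spare quantizers was known.

The tools are classical. The upper bounds use the symmetrization and contraction method from the approximation of zonoids [8], [9]. They are related to the approximation of a whole function class by one draw of random features [10], and to the use of redundancy against quantization error [11]. The lower bound uses group averaging as in Minsky and Papert [12], together with a mixed-norm inequality of Littlewood and Bohnenblust–Hille [13].

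Section II sets up the model. Section III states the precision bounds, Section IV draws a consequence for training, and Section V concludes. The main proofs are in the appendices.

## II. Background

### A. NLIM Classifiers

Let $\mathcal X=[-1,1]^D$ and $\phi:\mathcal X\to[-1,1]^N$. The dimension $N$ is written $D_\phi$ in [1]. We call $\phi$ *$L$-Lipschitz* if $\|\phi(\mathbf x)-\phi(\mathbf x')\|_\infty\le L\|\mathbf x-\mathbf x'\|_\infty$. The *polynomial map of degree $d$* lists each monomial of degree at most $d$ once. It has $N=\binom{D+d}{d}$ and is $d$-Lipschitz.

The floating-point classifier outputs the sign of $\mathbf w^T\phi(\mathbf x)$. As in [1], an input lies outside the margin if $|\mathbf w^T\phi(\mathbf x)|>1$. We consider all $\mathbf w\in[-W,W]^N$, and define the *relative margin* and its critical scale by

$$\rho=\frac1{WN},\qquad \rho_c=\sqrt{\frac DN}. \tag{1}$$

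The convention of [1] that weights lie in $[-1,1]$ corresponds to $\rho\ge1/N$. All logarithms are to base 2.

### B. Fixed-Point Front Ends

A $B_X$-bit uniform quantizer with offset $\tau\in[0,1)$ is given by

$$q_\tau(z)=-1+\Delta\left\lfloor\frac{z+1}{\Delta}+\tau\right\rfloor,\qquad \Delta=\frac{2}{2^{B_X}-1}. \tag{2}$$

It takes $2^{B_X}$ values on $[-1,1]$ and satisfies $q_\tau(\pm1)=\pm1$. The offset $0$ gives truncation and the offset $1/2$ gives rounding to nearest. For $B_X=1$, the quantizer is a comparator with output $\pm1$. The error $e_\tau(z)=q_\tau(z)-z$ is at most $\Delta$ in magnitude, and has mean zero when $\tau$ is uniform.

A *tap* is a function $\mathbf x\mapsto q_\tau(\phi_i(\mathbf x))$. A *front end* consists of one primary tap per feature and $R\ge0$ spare taps, all of precision $B_X$. Its output is a deterministic vector $\mathbf q(\mathbf x)\in\mathbb R^{N+R}$. The architecture of [1] has $R=0$.

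Weights $\mathbf v\in\mathbb R^{N+R}$ are *faithful* to $\mathbf w$ if

$$\big(\mathbf v^T\mathbf q(\mathbf x)\big)\big(\mathbf w^T\phi(\mathbf x)\big)>0\quad\text{for all }\mathbf x\in\mathcal X\text{ outside the margin.} \tag{3}$$

A front end is *adequate* at $\rho$ if every $\mathbf w\in[-W,W]^N$ admits faithful weights. We write $B^*(\rho,R)$ for the least precision of an adequate front end with $R$ spares.

With unlimited weight precision, the GLB requires roughly $B_X>\log(\|\mathbf w\|_2\sqrt N)$, which is $\log(1/\rho)$ at the corners of the box. In our notation, rounding to nearest with $\mathbf v=\mathbf w$ has error at most $WN\Delta/2$. Hence

$$B^*(\rho,R)\le\lceil\log(1+1/\rho)\rceil. \tag{4}$$

## III. Classifier Precision

### A. Upper Bounds for Lipschitz Maps

**Theorem 1 (Binary Features and Binary Weights).** *There is an absolute constant $C_1$ with the following property. Every $L$-Lipschitz map has a front end with $B_X=1$ and $R=0$ such that, for all $W>0$ and $\mathbf w\in[-W,W]^N$, some $\mathbf v\in\{-W,W\}^N$ satisfies*

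$$\sup_{\mathbf x\in\mathcal X}\left|\mathbf v^T\mathbf q(\mathbf x)-\mathbf w^T\phi(\mathbf x)\right|\le C_1\frac{\rho_c}{\rho}\sqrt{\log(2+L)}. \tag{5}$$

*Independent uniform offsets give such a front end with probability at least $0.9$.*

*Proof.* See Appendix A. □

Whenever the right side of (5) is at most 1, these binary weights are faithful. The dot product then needs only $N$ XNOR gates and $O(N)$ full adders. Since (5) controls the soft output, a separate bias of any size can be added to both classifiers.

At smaller margins we use spares. Two taps on the same feature differ only by quantization error, so their difference can cancel the error of other taps without disturbing the signal.

**Theorem 2 (Error Cancellation by Spare Taps).** *There is an absolute constant $C_2$ with the following property. Let $\phi$ be $L$-Lipschitz, $B_X\ge1$, and $2\le R\le N$. There is a front end with $R$ spares such that, for all $W>0$ and $\mathbf w\in[-W,W]^N$, some $\mathbf v$ satisfies*

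$$\sup_{\mathbf x\in\mathcal X}\left|\mathbf v^T\mathbf q(\mathbf x)-\mathbf w^T\phi(\mathbf x)\right|\le C_2\frac{2^{-B_X}}{\rho}\sqrt{\frac{D\,(B_X+\log(2+L))}{R}}. \tag{6}$$

*The primary weights equal $\mathbf w$, and the spare weights have magnitude at most $3WN/R$.*

*Proof.* See Appendix A. □

### B. Lower Bounds for Polynomial Maps

In this subsection, $\phi$ is the polynomial map of a fixed degree $d\ge2$, and $D$ is sufficiently large in terms of $d$. The constants $c,C>0$ and all $O(1)$ terms depend only on $d$.

**Theorem 3 (Necessary Input Precision).** *If $1/N\le\rho\le c\rho_c$ and $0\le R\le cN$, then every adequate front end satisfies*

$$2^{B_X}\ge\frac{c}{\rho\,\big(1+\sqrt{R/D}\big)}. \tag{7}$$

*This remains true if each spare may output an arbitrary real function of its feature.*

*Proof.* See Appendix B. □

The theorem places no limit on the size or precision of the adapted weights. Thus, no increase in the weight precision $B_F$ can compensate for a violation of (7).

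**Corollary 3.1 (Minimum Input Precision).** *If $\rho\ge C\rho_c$, then $B^*(\rho,0)=1$. If $1/N\le\rho\le c\rho_c$ and $R\le cN$, then*

$$\beta-O(1)\le B^*(\rho,R)\le\beta+\tfrac12\log\beta+O(1), \tag{8}$$

*where*

$$\beta=\log\frac1\rho-\frac12\log\max\left\{1,\frac RD\right\}.$$

*For $R\le D$, the term $\frac12\log\beta$ can be dropped.*

*Proof.* The first claim is Theorem 1 with $L=d$, and the lower bound is Theorem 3. For $R\le D$, the upper bound is (4). For $R>D$, the right side of (6) is $O(2^{\beta-B_X}\sqrt{B_X})$. Taking $c\le1/2$ ensures $\beta\ge1$, so this quantity is at most 1 for some $B_X\le\beta+\frac12\log\beta+O(1)$. □

The corollary has three consequences.

1. Without spares, reducing the margin by a constant factor around $\rho_c$ raises the precision from one bit to $\frac{d-1}{2}\log D-O(1)$ bits. All intermediate precisions improve the attainable margin by only a constant factor.
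2. In the range of (8), the first $D$ spares save only $O(1)$ bits. After that, each quadrupling of $R$ saves about one bit on all $N$ features.
3. A vanishing fraction of spares removes almost the entire jump. At $\rho=c\rho_c$, taking $R=\lfloor N/\log D\rfloor$ reduces the precision from $\Theta(\log D)$ to $O(\log\log D)$.

Finally, Theorem 1 needs both the offsets and the adaptation.

**Proposition 1 (Offsets or Adaptation Alone).** *Let $\rho\ge1/N$. Then $2^{B_X}\ge c/\rho$ in each of the following cases:*

*(a) the front end is adequate and all its taps have the same offset;*

*(b) $R=0$ and $\mathbf v=\mathbf w$ is faithful for every $\mathbf w\in[-W,W]^N$.*

*Proof.* See Appendix B. □

| Offsets | Weights | Spares | Margin | Minimum $B_X$ |
|---|---|---|---|---|
| Common | Adapted | Any | $1/N\le\rho\le1$ | $\log(1/\rho)\pm O(1)$ |
| Free | Unchanged | $0$ | $1/N\le\rho\le1$ | $\log(1/\rho)\pm O(1)$ |
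| Free | Adapted | $0$ | $\rho\ge C\rho_c$ | $1$ |
| Free | Adapted | $R\le D$ | $1/N\le\rho\le c\rho_c$ | $\log(1/\rho)\pm O(1)$ |
| Free | Adapted | $D<R\le cN$ | $1/N\le\rho\le c\rho_c$ | As in (8) |

TABLE I: Input precision for polynomial maps of fixed degree.

## IV. Precision in Training

The weights of Theorem 1 come from a minimax argument, and we do not claim an efficient way to compute them for the whole cube. For learning, their existence is enough, because the binary features inherit a margin.

**Proposition 2 (Training on Binary Features).** *Let $\phi$ be $L$-Lipschitz, let $\rho\ge2C_1\rho_c\sqrt{\log(2+L)}$, and use the front end of Theorem 1. Suppose that a sequence of examples with labels $y_t\in\{\pm1\}$ satisfies $y_t\mathbf w^T\phi(\mathbf x_t)>1$ for some $\mathbf w\in[-W,W]^N$. Then the perceptron, run on $\mathbf q(\mathbf x_t)$, makes at most $4/\rho^2$ updates.*

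*Proof.* We follow Novikoff [14]. By (5), some $\mathbf v\in\{-W,W\}^N$ has $y_t\mathbf v^T\mathbf q(\mathbf x_t)\ge1/2$ for all $t$. The perceptron starts from $\mathbf u=0$ and adds $y_t\mathbf q(\mathbf x_t)$ whenever $y_t\mathbf u^T\mathbf q(\mathbf x_t)\le0$. After $M$ updates, $\|\mathbf u\|_2^2\le MN$. Hence $M/2\le\mathbf v^T\mathbf u\le WN\sqrt M$. □

This is four times the bound that the same argument gives for unquantized features.

## V. Conclusion

For polynomial NLIM classifiers with box-constrained weights, the geometric bound is tight below the critical margin $\sqrt{D/N}$, even after dithering and retraining. A constant factor above that margin, one bit suffices. Spare quantizers bridge the two regimes at a rate of about one bit per quadrupling.

These results are asymptotic. We have not optimized the constants, and we make no claim of gains at small dimensions. The lower bound uses uniform primary quantizers with a common step. Non-uniform or mixed-precision quantizers remain to be studied, as do the term $\frac12\log\beta$ in (8) and the analogue of Theorem 1 for a Euclidean ball of weights.

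## Appendix A: Proofs of the Upper Bounds

Here $C$ denotes an absolute constant, $\|g\|=\sup_{\mathcal X}|g|$, and the $\varepsilon_j$ are independent uniform signs. Put $H=D\log(2+L/\Delta)$.

Let $\mathcal M$ be the convex set of finitely supported signed measures on $\mathcal X$ with total variation at most 1, and write $\nu g=\int g\,d\nu$. Then $\|g\|=\sup_{\nu\in\mathcal M}\nu g$. All suprema below are of Borel functions over countable unions of Borel subsets of Euclidean spaces, so they are measurable after completion.

**Lemma 1 (Duality).** *For bounded functions $f,g_1,\dots,g_n$ and $V>0$,*

$$\min_{\|\mathbf u\|_\infty\le V}\Big\|f-\sum_ju_jg_j\Big\|=\sup_{\nu\in\mathcal M}\Big(\nu f-V\sum_j|\nu g_j|\Big).$$

*Proof.* The expression $\nu f-\sum_ju_j\,\nu g_j$ is affine in each of $\mathbf u$ and $\nu$, and $\mathbf u$ ranges over a compact convex set. Exchange the minimum and the supremum by the minimax theorem, then minimize over $\mathbf u$. □

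**Lemma 2 (Uniform Deviation).** *For independent, uniformly bounded random functions $g_1,\dots,g_n$ and either choice of sign,*

$$\mathbb E\sup_{\nu\in\mathcal M}\ \pm\sum_j\big(|\nu g_j|-\mathbb E|\nu g_j|\big)\le2\,\mathbb E\Big\|\sum_j\varepsilon_jg_j\Big\|.$$

*Proof.* Symmetrization bounds the left side by $2\mathbb E\sup_\nu\sum_j\varepsilon_j|\nu g_j|$. The contraction principle [15, Ch. 4] states that

$$\mathbb E\sup_{t\in T}\sum_j\varepsilon_j|t_j|\le\mathbb E\sup_{t\in T}\sum_j\varepsilon_jt_j$$

for bounded $T\subset\mathbb R^n$. Apply it conditionally on the $g_j$. □

**Lemma 3 (Complexity of Dithered Taps).** *Let the $\tau_j$ be independent uniform offsets. Let the indices $i_1,\dots,i_n$ be either (i) independent and uniform in $[N]$, or (ii) equal to $1,\dots,N$, with $n=N$. Then $g_j=e_{\tau_j}\circ\phi_{i_j}$ satisfies*

$$\mathbb E\Big\|\sum_{j=1}^n\varepsilon_jg_j\Big\|\le C\Delta\sqrt{nH}.$$

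*For $B_X=1$, the same holds for $g_j=q_{\tau_j}\circ\phi_{i_j}$.*

*Proof.* For (i), we use the bracketing inequality [16, Thm. 2.14.2]. Consider a class of mean-zero functions bounded by $\Delta$ that can be covered by $\mathcal N(t)$ brackets of $L_2$ width $t$. The expected supremum of the absolute sum over $n$ i.i.d. samples is then at most

$$C\sqrt n\int_0^\Delta\sqrt{1+\log\mathcal N(t)}\,dt. \tag{9}$$

Our class consists of the functions $(i,\tau,\varepsilon)\mapsto\varepsilon\,e_\tau(\phi_i(\mathbf x))$, indexed by $\mathbf x$.

Fix $u\in(0,1]$ and put $\eta=u^2\Delta/8$. Cover $\mathcal X$ by at most $(1+L/\eta)^D$ cubes, on each of which every $\phi_i$ stays within $\eta$ of its value $z_i$ at the center. Formula (2) is nondecreasing on all of $\mathbb R$. On such a cube, therefore,

$$q_\tau(z_i-\eta)-z_i-\eta\le e_\tau(\phi_i(\mathbf x))\le q_\tau(z_i+\eta)-z_i+\eta.$$

The difference $q_\tau(z_i+\eta)-q_\tau(z_i-\eta)$ equals $\Delta$ with probability $2\eta/\Delta$, and is zero otherwise. The bracket thus has $L_2$ width at most $\sqrt{2\eta\Delta}+2\eta\le u\Delta$. Multiplication by $\varepsilon$ preserves this width. Hence

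$$\log\mathcal N(u\Delta)\le D\log\left(1+\frac{8L}{u^2\Delta}\right),$$

and (9) gives the claim. For $q_\tau$ with $B_X=1$, use the brackets $[q_\tau(z_i-\eta),q_\tau(z_i+\eta)]$ and the bound $|q_\tau|\le1<\Delta$ on $[-1,1]$.

For (ii), start from (i) with $n=N$ and keep only the first occurrence of each index. Deleting independent symmetric summands cannot increase the expected norm. The remaining sum is distributed as $\sum_i\xi_i\varepsilon_ig_i$, where the $g_i$ are as in (ii). The indicators $\xi_i$ are independent of the signs and offsets, and have common mean $1-(1-1/N)^N\ge1/2$. Jensen's inequality in $\xi$ gives (ii) with twice the constant. □

### Proof of Theorem 1

**Step 1: Choose the front end.** Draw independent uniform offsets and put $g_i=q_{\tau_i}\circ\phi_i$. Define the nonnegative random variables

$$Z=\sup_{\nu\in\mathcal M}\sum_i\big(\mathbb E|\nu g_i|-|\nu g_i|\big),\qquad S=\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_ig_i\Big\|.$$

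By Lemmas 2 and 3 and Markov's inequality, with probability at least $0.9$,

$$Z+2S\le C_1\sqrt{ND\log(2+L)}.$$

Fix such offsets. This choice does not depend on $\mathbf w$ or $W$.

**Step 2: Find real weights.** Unbiasedness gives $|\nu\phi_i|\le\mathbb E|\nu g_i|$. Thus, for every $\nu\in\mathcal M$,

$$\nu(\mathbf w^T\phi)\le W\sum_i|\nu\phi_i|\le W\sum_i|\nu g_i|+WZ.$$

Lemma 1 provides $\mathbf u\in[-W,W]^N$ with $\|\mathbf w^T\phi-\sum_iu_ig_i\|\le WZ$.

**Step 3: Binarize the weights.** Draw independent $v_i\in\{-W,W\}$ with means $u_i$, and let $\mathbf v'$ be an independent copy. Then

$$\mathbb E\Big\|\sum_i(v_i-u_i)g_i\Big\|\le\mathbb E\Big\|\sum_i\varepsilon_i(v_i-v_i')g_i\Big\|\le2WS.$$

The last inequality holds because $\mathbf a\mapsto\mathbb E_\varepsilon\|\sum_i\varepsilon_ia_ig_i\|$ is convex and equals $2WS$ at every vertex of $[-2W,2W]^N$. Hence some $\mathbf v$ has total error at most $W(Z+2S)$. Since $W\sqrt{ND}=\rho_c/\rho$, this proves (5). □

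### Proof of Theorem 2

**Step 1: Choose the front end.** Give the primary taps independent uniform offsets, and write $g_i=e_{\tau_i}\circ\phi_i$ for their errors. Arrange the spares in $n=\lfloor R/2\rfloor\ge R/3$ pairs. A leftover spare gets weight zero. Pair $j$ uses an independent uniform index $i_j$ and independent uniform offsets $\tau_j',\tau_j''$. The difference of its two outputs is

$$h_j=e_{\tau_j'}\circ\phi_{i_j}-e_{\tau_j''}\circ\phi_{i_j}.$$

Define

$$Z_1=\sup_\nu\sum_{i=1}^N\big(|\nu g_i|-\mathbb E|\nu g_i|\big),\qquad Z_2=\sup_\nu\sum_{j=1}^n\big(\mathbb E|\nu h_j|-|\nu h_j|\big).$$

Lemmas 2 and 3 and the triangle inequality give $\mathbb EZ_1\le C\Delta\sqrt{NH}$ and $\mathbb EZ_2\le C\Delta\sqrt{nH}$. Since $n\le N$, we can fix a realization with

$$Z_1+\frac NnZ_2\le C\Delta N\sqrt{H/n}. \tag{10}$$

**Step 2: Compare the two families of errors.** Jensen's inequality in $\tau_j''$ gives $\mathbb E|\nu h_j|\ge\frac1N\sum_i\mathbb E|\nu g_i|$. Therefore, for every $\nu\in\mathcal M$,

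$$\sum_i|\nu g_i|-\frac Nn\sum_j|\nu h_j|\le Z_1+\frac NnZ_2. \tag{11}$$

**Step 3: Cancel.** Apply Lemma 1 to $f=\sum_iw_ig_i$ and the functions $h_j$, with $V=WN/n$. By (10) and (11), some $\mathbf u\in[-V,V]^n$ satisfies

$$\Big\|f-\sum_ju_jh_j\Big\|\le CW\Delta N\sqrt{H/n}.$$

Assign $\mathbf w$ to the primary taps and $(-u_j,u_j)$ to pair $j$. The output error is exactly $f-\sum_ju_jh_j$. The bounds $\Delta\le4\cdot2^{-B_X}$ and $H\le D(B_X+\log(2+L))$ now give (6). □

## Appendix B: Proofs of the Lower Bounds

Let $m=2\lfloor D/(2d(d+1))\rfloor$ and $n=m^d$, so that $m=\Theta(D)$ and $n=\Theta(N)$. Form $d+1$ disjoint *groups* of variables, numbered $0,\dots,d$. Each group consists of $d$ *blocks* of $m$ variables. Any remaining variables are fixed to 1.

For $I=(i_1,\dots,i_d)\in[m]^d$, let $x_I^g$ be the monomial that takes variable $i_k$ from block $k$ of group $g$, for each $k$. For a tensor $t=(t_I)$, *slice* $i$ is the subarray $t_i$ of entries with $i_1=i$. Define

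$$\|t\|_\vee=\max_{\mathbf x\in\mathcal X}\Big|\sum_It_Ix_I^0\Big|.$$

By multilinearity, the maximum is attained at a sign vector. We use the mixed-norm inequality [13]

$$\sum_{i=1}^m\|t_i\|_2\le K\|t\|_\vee, \tag{12}$$

where $K\ge1$ depends only on $d$. It follows by drawing the signs in blocks $2,\dots,d$ at random, choosing the signs in block 1 so that every slice contributes nonnegatively, and applying the multiple Khintchine inequality.

Faithfulness constrains only signs. The next lemma turns it into a constraint on values. Put

$$\kappa=\frac1W+2^d\le(1+2^d)\rho N,$$

where the inequality uses $W\le1$.

**Lemma 4 (From Signs to Values).** *Assume $\kappa\le n/2$, and let $\sigma\in\{-1,0,1\}^{[m]^d}$ have at most $n/2$ nonzero entries. Put*

$$p=\sum_I\sigma_Ix_I^0,\qquad\theta=\sum_{g=1}^d\sum_Ix_I^g,\qquad f=W(p+\theta).$$

*Let $F=\sum_\alpha F_\alpha(\mathbf x^\alpha)$ be a sum of arbitrary real functions of the monomials of degree at most $d$. Suppose that $Ff>0$ wherever $|f|>1$. Then there is $\lambda>0$ such that*

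$$\Big|\sum_Ih_I(x_I^0)-p\Big|\le\kappa\quad\text{on }\mathcal X, \tag{13}$$

*where $\lambda h_I$ is the odd part of the function $F_\alpha$ attached to $x_I^0$.*

*Proof.* **Step 1: Average over signs.** Let $\Gamma$ be the group of assignments $s$ of one sign to each block such that the product of the $d$ signs is the same in all $d+1$ groups. Call this common product $\chi(s)$. Multiplying each block by its sign gives $f(s\mathbf x)=\chi(s)f(\mathbf x)$. Hence

$$\bar F(\mathbf x)=\mathbb E_{s\in\Gamma}\big[\chi(s)F(s\mathbf x)\big]$$

also has the sign of $f$ wherever $|f|>1$.

Fix a monomial $\mathbf x^\alpha$. Let $T$ be the set of blocks in which it has odd degree, and let $s_T$ be the product of their signs. Since $\mathbb E\chi=0$, the monomial contributes $\mathbb E[\chi s_T]\,F_\alpha^{\rm odd}(\mathbf x^\alpha)$ to $\bar F$.

The expectation $\mathbb E[\chi s_T]$ equals 1 if $T$ is a union of an odd number of whole groups, and is zero otherwise. As the degree is at most $d$, only the monomials $x_I^g$ survive.

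**Step 2: Average over permutations.** Restrict groups $1,\dots,d$ to sign vectors. An odd function is linear on $\{\pm1\}$, so these groups contribute a linear combination of their monomials $x_I^g$.

Now average over permutations of these $d$ groups and over permutations within their blocks. These operations preserve $f$ and act transitively on the pairs $(g,I)$ with $g\ge1$. The resulting function is $P+\lambda\theta$, where $P$ is the contribution of group 0 to $\bar F$ and $\lambda$ is a real number. It has the sign of $p+\theta$ wherever $|p+\theta|>1/W$.

**Step 3: Vary the threshold.** Each of the $d$ terms of $\theta$ is a product of $d$ block sums, and each block sum can be any even integer in $[-m,m]$. Every integer in $[0,(m/2)^d]$ can be written as $\sum_{r=0}^{d-1}t_r(m/2)^r$ with integers $0\le t_r\le m/2$. Using one group for each term, $\theta$ attains every multiple of $2^d$ in $[-n,n]$.

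Fix group 0. Since $|p|+\kappa\le n$, there are attainable values

$$\theta_+\in(-p+1/W,\,-p+\kappa],\qquad\theta_-\in[-p-\kappa,\,-p-1/W).$$

For these values, $P+\lambda\theta_+>0>P+\lambda\theta_-$. Thus $\lambda>0$ and $p-\kappa<P/\lambda<p+\kappa$. □

### Proof of Theorem 3

Take $c$ small enough that the hypotheses imply

$$R\le\frac n4,\qquad K\kappa\le\frac{\sqrt{nm}}{32}. \tag{14}$$

This is possible because $\kappa\le(1+2^d)c\sqrt{ND}$. In particular, $\kappa\le n/2$.

**Step 1: Choose the classifier.** Call $I$ *special* if a spare is attached to $x_I^0$, and *ordinary* otherwise. There is a set $G$ of $m/2$ slices, each containing at most $2R/m$ special indices. Let $U$ be the set of ordinary indices in these slices. Then $n/4\le|U|\le n/2$.

Let $\bar q_I$ be the odd part of the primary quantizer of $x_I^0$. It satisfies $\bar q_I(1)=1$ and takes values in $(\Delta/2)\mathbb Z$. Put $z=\Delta/4\le1/2$ and $r_I=\bar q_I(z)-z$. Whatever the offset is,

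$$\Delta/4\le|r_I|\le\Delta. \tag{15}$$

Set $\sigma_I=\operatorname{sign}(r_I)$ on $U$ and $\sigma_I=0$ elsewhere. The classifier $f$ of Lemma 4 has weights in $[-W,W]$. Adequacy supplies a function $F=\mathbf v^T\mathbf q$ to which the lemma applies, so (13) holds.

**Step 2: Test at two amplitudes.** Define

$$a_I=h_I(1),\qquad b_I=h_I(z)-za_I.$$

Evaluate (13) first at sign vectors, and then at sign vectors whose first block is scaled by $z$. Since each $h_I$ is odd, we obtain

$$\|a-\sigma\|_\vee\le\kappa,\qquad\|b\|_\vee\le(1+z)\kappa\le2\kappa. \tag{16}$$

An ordinary index has only one tap, so $h_I=a_I\bar q_I$ and $b_I=a_Ir_I$. By (15),

$$\frac{n\Delta}{16}\le\sum_{I\in U}\sigma_Ir_I=\sum_{I\in U}(\sigma_I-a_I)r_I+\sum_{I\in U}b_I. \tag{17}$$

**Step 3: Bound the effect of adaptation.** Apply Cauchy–Schwarz within each slice, followed by (12), (16), and (14). This gives

$$\sum_{I\in U}(\sigma_I-a_I)r_I\le\Delta\sqrt{\frac nm}\sum_i\|(\sigma-a)_i\|_2\le\Delta\sqrt{\frac nm}\,K\kappa\le\frac{n\Delta}{32}. \tag{18}$$

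**Step 4: Bound the effect of spares.** The sum of $b_I$ over all indices in the slices of $G$ is at most $\|b\|_\vee$. To see this, set the first block to the indicator of $G$ and all other blocks to ones. By Cauchy–Schwarz and (12), the special indices in these slices contribute at most $\sqrt{2R/m}\,K\|b\|_\vee$ in absolute value. Hence

$$\sum_{I\in U}b_I\le2\kappa\left(1+K\sqrt{2R/m}\right). \tag{19}$$

Combining (17)–(19) yields

$$2^{B_X}\ge\frac2\Delta\ge\frac{n}{32\kappa\,\big(1+K\sqrt{2R/m}\big)}.$$

Since $n=\Theta(N)$, $m=\Theta(D)$, and $\kappa\le(1+2^d)\rho N$, this proves (7). The argument never used the form of the functions computed by the spares. □

### Proof of Proposition 1

(a) Set the first block of group 0 to $t\in[0,1]$ and all other variables to 1. Every feature then equals $t^k$ for some $0\le k\le d$. With a common offset, $[0,1]$ splits into at most $d2^{B_X}$ intervals on which $\mathbf q$ is constant. So there are $t<t'$ with the same quantized features and $t'-t\ge1/(2d2^{B_X})$.

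At these two inputs, the classifier

$$W\sum_Ix_I^0-W\,\frac{t+t'}2\sum_Ix_I^1$$

takes the values $\pm Wn(t'-t)/2$. Adequacy forces $Wn(t'-t)/2\le1$, and hence $2^{B_X}\ge Wn/(4d)\ge c/\rho$.

(b) If $\kappa>n/2$, then $1/\rho=O(1)$ and the claim is trivial. Otherwise, repeat the proof of Theorem 3 with $R=0$ and $\mathbf v=\mathbf w$. Here $\lambda=W$ and $a=\sigma$, so the left side of (18) vanishes and the second condition of (14) is not needed. Equations (17) and (19) give $n\Delta/16\le2\kappa$, which proves the claim. □
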